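# UNIQUE SOLVABILITY AND STRONG REGULARITY FOR CONIC GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The P-matrix theorem of linear complementarity is extended to products of real semidefinite and second-order cones. The problem with linear map $M$ has a unique solution, Lipschitz in the right-hand side, if and only if the matrix product $U\,M(U)$ has an eigenvalue outside $(-\infty,0]$ for every $U\neq0$. For uniqueness alone, only the diagonalizable products count. This yields an exact test for strong regularity at any solution of a continuously differentiable generalized equation over such cones, with no monotonicity, symmetry or strict complementarity assumed. Among all finite-dimensional closed convex cones, the polyhedral ones are the only ones on which unique solvability implies Lipschitz continuity for every $M$.

**Keywords:** generalized equations, strong regularity, contingent derivatives, semidefinite complementarity, P-matrices.

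## 1. Introduction

Complementarity problems, equilibrium conditions and the Kuhn–Tucker systems of conic programs can all be written as

$$0\in f(p,x)+N_K(x), \tag{1.1}$$

where $N_K$ is the normal cone mapping of a closed convex cone $K$ and $p$ is a parameter. Let $\bar x$ be a solution at $\bar p$, and put $F=f(\bar p,\cdot)+N_K$. Two conditions are used in place of a nonsingular Jacobian. One is Robinson's *strong regularity* [**17**], which makes $F^{-1}$ a Lipschitz function locally. The other, used by King and Rockafellar [**12**], is single-valuedness of the contingent derivative of $F^{-1}$ at the one point $(0,\bar x)$. It leads to first-order expansions even under perturbations that are only continuous in $x$.

King and Rockafellar proved that the two conditions agree when $K$ is polyhedral and $f(\bar p,\cdot)$ is continuously differentiable. They asked what would make them agree for B-differentiable $f$. Projections onto nonpolyhedral cones are a main source of such functions, and this is the case we study. Our aim is to say exactly what each condition requires of the data.

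For the nonnegative orthant this is classical. The problem

$$q\in Mx+N_K(x) \tag{1.2}$$

has one solution for every $q$ if and only if $M$ is a P-matrix, that is, no $u\ne0$ has $u_i(Mu)_i\le0$ for all $i$ [**18**] [**8**] [**5**]. The solution is then Lipschitz in $q$. Strong regularity of (1.1) means that a certain Schur complement of the Jacobian exists and is a P-matrix [**17**].

For the semidefinite cone, Gowda and Song [**9**] considered the condition that no $U\neq0$ commute with $M(U)$ and make $U\,M(U)$ negative semidefinite. It gives existence but not uniqueness. To characterize uniqueness they added a commutation property of all pairs of solutions for all $q$. Many other P-properties have since been studied, some necessary and some sufficient [**2**] [**4**] [**10**] [**11**]. Yang and Yuan [**22**] characterized unique solvability over a single second-order cone.

Strong regularity has been characterized by second-order conditions at local minimizers of second-order cone and semidefinite programs [**1**] [**19**]. For general equations over these cones, Pang, Sun and Sun [**16**] reduced it to Lipschitz invertibility of the directional derivative of the normal map. Ma and Sun [**14**] proved it equivalent to the Aubin property over all $C^2$-cone reducible sets. These last two results relate one stability property to another. To our knowledge, no exact counterpart of the P-matrix sign condition has been given.

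We show that the counterpart is obtained from the eigenvalues of the ordinary, unsymmetrized matrix product. Let $K$ be a product of real semidefinite and second-order cones, represented by matrices as in Section 3.

- Problem (1.2) has a unique solution, Lipschitz in $q$, if and only if there is no $U\ne0$ for which all eigenvalues of $U\,M(U)$ are real and nonpositive.
- It has a unique solution for every $q$ if and only if there is no $U\neq 0$ for which $U\,M(U)$ has this property and is also diagonalizable.

These statements, with a formula for the best Lipschitz constant, make up Theorem 4.1. Our main result, Theorem 5.2, gives the corresponding tests at any solution of (1.1) when $f(\bar p,\cdot)$ is continuously differentiable, with free variables allowed. The conditions of [**12**] and [**17**] therefore differ precisely by nontrivial Jordan blocks. The proofs rest on a computation of all secants of the complementarity set and of their limits.

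Section 6 shows that the two conditions differ, for some monotone $M$, on *every* nonpolyhedral closed convex cone. Section 7 shows that they nevertheless agree at all Kuhn–Tucker points of semidefinite and second-order cone programs with $C^2$ data. We do not attempt to classify arbitrary B-differentiable functions, and we make no claim that our tests can be carried out in polynomial time.

## 2. Secants and Contingent Derivatives.

In this section $K$ is any closed convex cone in a finite-dimensional Euclidean space $E$. Let $\Pi$ be the projection onto $K$, let $K^*=\{y\mid\langle x,y\rangle\ge0\ \forall x\in K\}$, and define the *complementarity set*

$$\Gamma(K)=\{(x,y)\in K\times K^*\mid\langle x,y\rangle=0\}.$$

Then $-y\in N_K(x)$ means $(x,y)\in\Gamma(K)$. By Moreau's decomposition, $z\mapsto(\Pi z,\Pi z-z)$ is a homeomorphism of $E$ onto $\Gamma(K)$, with inverse $(x,y)\mapsto x-y$. The elements of

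$$\Sigma(K)=\Gamma(K)-\Gamma(K)$$

will be called *secants*. Every real multiple of a secant is a secant.

The next three propositions reduce our questions to geometry. They use standard ideas: Kummer's inverse function theorem [**13**] and the degree arguments of [**6**].

**Proposition 2.1.** *Let $M:E\to E$ be linear. Problem (1.2) has exactly one solution for every $q$ if and only if no $u\ne0$ has $(u,Mu)\in\Sigma(K)$. The solution is then continuous in $q$. It is Lipschitz if and only if no $u\neq0$ has $(u,Mu)\in\operatorname{cl}\Sigma(K)$. The best Lipschitz constant is the least $\kappa$ such that*

$$|u|\le\kappa|Mu-v| \tag{2.1}$$

*for all $(u,v)\in\operatorname{cl}\Sigma(K)$.*

**Proof.** A point $x$ solves (1.2) if and only if $(x,Mx-q)\in\Gamma(K)$. Hence the differences $(x_1-x_2,q_1-q_2)$, where $x_i$ is a solution for $q_i$, are exactly the pairs $(u,Mu-v)$ with $(u,v)\in\Sigma(K)$. The first condition thus says that there is always at most one solution.

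In that case the normal map $z\mapsto M\Pi z+z-\Pi z$ is injective. It is open by invariance of domain, and then onto by positive homogeneity. This gives existence and continuity.

The solution has Lipschitz constant $\kappa$ if and only if (2.1) holds on $\Sigma(K)$, or equivalently on its closure. By compactness, (2.1) holds on a closed cone for some $\kappa$ if and only if the cone contains no pair $(u,Mu)$ with $u\ne0$. □

Now suppress the parameter. Let $f$ be continuously differentiable near a solution $\bar x$, and put $\bar y=f(\bar x)$ and $M=\nabla f(\bar x)$. Let $T$ be the contingent cone to $\Gamma(K)$ at $(\bar x,\bar y)$. Let $\widetilde T$ be the *paratingent cone* there: the closed cone of all limits of $(\gamma_\nu-\gamma_\nu')/t_\nu$, where $t_\nu\downarrow0$ and both $\gamma_\nu$ and $\gamma'_\nu$ tend to $(\bar x,\bar y)$ in $\Gamma(K)$.

As in [**12**], $DF^{-1}(0|\bar x)$ is the multifunction whose graph is the contingent cone to $\operatorname{gph}F^{-1}$ at $(0,\bar x)$. We call $\bar x$ *strongly regular* if, for some neighborhood $O$ of $\bar x$, the mapping $O\cap F^{-1}$ is a Lipschitz function near $0$. Its *modulus* is the infimum of its Lipschitz constants on neighborhoods of $0$. Robinson imposes this property on the linearized equation. That is equivalent, since the following criterion involves only $\bar x$, $\bar y$ and $M$.

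**Proposition 2.2.** *(a) $DF^{-1}(0|\bar x)$ is everywhere at most a singleton if and only if no $u\ne0$ has $(u,Mu)\in T-T$.*

*(b) The solution $\bar x$ is strongly regular if and only if no $u\neq0$ has $(u,Mu)\in\widetilde T$. The modulus is then the least $\kappa$ for which (2.1) holds on $\widetilde T$.*

**Proof.** The local $C^1$ diffeomorphism $(x,y)\mapsto(x,f(x)-y)$ carries $\Gamma(K)$ to $\operatorname{gph}F$. Its derivative $(u,v)\mapsto(u,Mu-v)$ therefore carries $T$ and $\widetilde T$ to the corresponding cones of $\operatorname{gph}F$ at $(\bar x,0)$. This proves (a). It also shows that strong regularity with modulus $\kappa$ implies (2.1) on $\widetilde T$.

Conversely, the condition in (b) gives (2.1) on $\widetilde T$ for some $\kappa$. Let $\kappa'>\kappa$. Then any two points $(x,q),(x',q')$ of $\operatorname{gph}F$ close enough to $(\bar x,0)$ satisfy $|x-x'|\le\kappa'|q-q'|$. Otherwise, dividing by $|x-x'|$ and passing to a limit would contradict (2.1). So the projection $(x,q)\mapsto q$ is injective near $(\bar x,0)$ on $\operatorname{gph}F$, which is there a topological manifold of dimension $\dim E$. By invariance of domain its image is a neighborhood of $0$. □

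Put $\bar z=\bar x-\bar y$. If $\Pi$ has directional derivatives $\Pi'(h)=\Pi'(\bar z;h)$ in all directions, then

$$T=\{(\Pi'(h),\Pi'(h)-h)\mid h\in E\},\qquad T-T\subset\widetilde T. \tag{2.2}$$

The inclusion holds because every element of $T$ is then the initial velocity of a curve in $\Gamma(K)$. In this situation the subinvertibility assumption of [**12**, Theorem 4.1] can be omitted.

**Proposition 2.3.** *Suppose that $\Pi$ is directionally differentiable at $\bar z$ and that the condition in Proposition 2.2(a) holds for $f(\bar p,\cdot)$. Let $p$ range over a normed space, let $f$ be jointly continuous, and assume that*

$$f(p,x)-f(\bar p,x)=b(p-\bar p)+o(\|p-\bar p\|)\quad\text{as }(p,x)\to(\bar p,\bar x),$$

*where $b$ is continuous and positively homogeneous. Then $DF^{-1}(0|\bar x)$ is a continuous function on $E$. There is a neighborhood of $\bar x$ in which (1.1) has solutions for all $p$ near $\bar p$, and these solutions satisfy, uniformly,*

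$$x=\bar x+DF^{-1}(0|\bar x)(-b(p-\bar p))+o(\|p-\bar p\|).$$

**Proof.** The map $\Psi(h)=M\Pi'(h)+h-\Pi'(h)$ is injective by (2.2). As before, it is a positively homogeneous homeomorphism of $E$, and $DF^{-1}(0|\bar x)=\Pi'\circ\Psi^{-1}$.

Solutions $x$ of (1.1) correspond to zeros $z$ of $\Phi_p(z)=f(p,\Pi z)+z-\Pi z$, through $x=\Pi z$ and $z=x-f(p,x)$. Since $\Pi$ is Lipschitz,

$$\Phi_p(\bar z+h)=\Psi(h)+b(p-\bar p)+o(|h|+\|p-\bar p\|).$$

On a small fixed ball, and for $p$ near $\bar p$, this map has the degree $\pm1$ of $\Psi$, so it has a zero. Every zero in the ball satisfies $h=O(\|p-\bar p\|)$. By homogeneity and uniform continuity on bounded sets, it then satisfies $h=\Psi^{-1}(-b(p-\bar p))+o(\|p-\bar p\|)$. Applying $\Pi$ gives the expansion. □

The assumption on the dependence on $p$ holds whenever $f$ has a strong partial B-derivative in the sense of [**12**].

## 3. Secants of Semidefinite and Second-Order Cones.

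Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product, and $\mathbb S^n_+$ the semidefinite cone. Write $Z=Z_+-Z_-$ for the decomposition into positive and negative parts. Then $\Pi Z=Z_+$, and $\Gamma(\mathbb S^n_+)$ consists of the pairs $X,Y\succeq0$ with $XY=0$.

We call a pair $(U,V)$ of symmetric matrices *reversing* if all eigenvalues of $UV$ are real and nonpositive. We call it *diagonally reversing* if, in addition, $UV$ is diagonalizable. A *congruence* is a transformation

$$(U,V)\mapsto(GUG^T,\;G^{-T}VG^{-1})$$

with $G$ invertible. It replaces $UV$ by $G(UV)G^{-1}$. It therefore preserves both properties, as well as $\Gamma(\mathbb S^n_+)$ and $\Sigma(\mathbb S^n_+)$.

**Lemma 3.1.** *If $UV$ has only real eigenvalues, then $(U,V)$ is congruent to a block diagonal pair with one block $(U_\lambda,V_\lambda)$ for each eigenvalue $\lambda$, where $U_\lambda V_\lambda$ has no eigenvalue but $\lambda$.*

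**Proof.** After a congruence, $A=UV$ is block diagonal with blocks $A_\lambda$ having the single eigenvalue $\lambda$. We have $AU=UA^T$ and $VA=A^TV$. An off-diagonal block of $U$ thus satisfies $A_\lambda U_{\lambda\mu}=U_{\lambda\mu}A_\mu^T$. It vanishes because the two spectra are disjoint. The same argument applies to $V$. □

The next lemma is the key step. Some care is needed, because an arbitrary perturbation of a Jordan block may move its eigenvalues off the real axis, and because both matrices may be singular.

**Lemma 3.2.** *Every reversing pair in $\mathbb S^n\times\mathbb S^n$ is a limit of pairs of symmetric matrices whose product has $n$ distinct negative eigenvalues.*

**Proof.** The assertion is invariant under congruence and is clear for $n=1$. We argue by induction.

Let $a$ be a real eigenvector of $UV$. There are a vector $b\ne0$ and real numbers $r,s$ with

$$Va=sb,\qquad Ub=ra.$$

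Indeed, if $Va\neq0$ take $b=Va$. If $Va=0$, take $b\in\ker U$ when $U$ is singular, and $b=U^{-1}a$ otherwise. A congruence preserves these relations, with $a,b$ replaced by $Ga,G^{-T}b$.

Suppose first that $\langle a,b\rangle\ne0$. Pass to a basis consisting of $a$ and a basis of $b^\perp$. Then $a$ and $b$ become multiples of the first coordinate vector, so the pair splits into reversing pairs of orders $1$ and $n-1$. Approximate each of them, keeping the first eigenvalue different from the others.

Suppose now that $\langle a,b\rangle=0$. Choose a basis that begins with $a$ and whose first $n-1$ vectors span $b^\perp$. After scaling, $a$ becomes the first coordinate vector and $b$ the last. In blocks of sizes $1,n-2,1$,

$$U=\begin{pmatrix}c&*&r\\ *&U'&0\\ r&0&0\end{pmatrix},\qquad V=\begin{pmatrix}0&0&s\\ 0&V'&*\\ s&*&d\end{pmatrix},\qquad UV=\begin{pmatrix}rs&*&*\\ 0&U'V'&*\\ 0&0&rs\end{pmatrix}.$$

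Thus $rs\le0$ and $(U',V')$ is reversing.

If $n=2$, make small changes in $r,s,c$ so that $rs<0$ and $cs+rd\ne0$. Then replace the upper left entry of $V$ by $\varepsilon$. The product becomes

$$\begin{pmatrix}rs+c\varepsilon&cs+rd\\ r\varepsilon&rs\end{pmatrix},$$

and its characteristic polynomial has discriminant $c^2\varepsilon^2+4r\varepsilon(cs+rd)$. For small $\varepsilon$ of the appropriate sign this is positive. The eigenvalues are then real, distinct and close to $rs<0$. This completes the case $n=2$.

If $n\ge3$, use the induction hypothesis to change $(U',V')$ slightly so that $U'V'$ has distinct negative eigenvalues. Change $r,s$ slightly so that $rs$ is negative and is not one of them. The triangular form of $UV$ is preserved. By Lemma 3.1, the new pair is congruent to a direct sum of pairs of order $1$ and one pair of order $2$, whose product has the double eigenvalue $rs$. Apply the case $n=2$ to this last pair. □

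**Theorem 3.3.** *(a) $\Sigma(\mathbb S^n_+)$ is the set of diagonally reversing pairs.*

*(b) $\operatorname{cl}\Sigma(\mathbb S^n_+)$ is the set of reversing pairs. It is also the closure of*

$$\{(U,-WUW)\mid U\in\mathbb S^n,\ W\succ0\}. \tag{3.1}$$

**Proof.** We first recall why a product $XY$ of positive semidefinite matrices is diagonalizable with nonnegative eigenvalues. Put $R=Y^{1/2}X^{1/2}$. Let $\pi$ be the monic polynomial whose roots, all simple, are the positive eigenvalues of $R^TR$. Then $\pi(R^TR)R^T=0$, and so

$$\pi(XY)\,XY=X^{1/2}\pi(R^TR)R^TY^{1/2}=0.$$

Thus $XY$ is annihilated by a polynomial with simple nonnegative roots.

Let $(U,V)=(X_1,Y_1)-(X_2,Y_2)$ be a secant. Since $X_iY_i=Y_iX_i=0$,

$$UV=-X_1Y_2-X_2Y_1,\qquad (X_1Y_2)(X_2Y_1)=0=(X_2Y_1)(X_1Y_2).$$

So $-UV$ is a sum of two commuting diagonalizable matrices with nonnegative eigenvalues. Hence the pair is diagonally reversing.

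Conversely, let $(U,V)$ be diagonally reversing. In Lemma 3.1 we then have $U_\lambda V_\lambda=\lambda I$. So $U_\lambda$ and $V_\lambda$ commute, and one orthogonal matrix diagonalizes both. Up to congruence, therefore, $U$ and $V$ are diagonal with $U_{ii}V_{ii}\le0$. Both $(U_+,V_+)$ and $(U_-,V_-)$ then belong to $\Gamma(\mathbb S^n_+)$, and their difference is $(U,V)$. This proves (a).

The reversing pairs form a closed set. By (a) and Lemma 3.2, the secants are dense in it.

The set (3.1) is invariant under congruence, with $W$ replaced by $G^{-T}WG^{-1}$. Each of its members is congruent to a pair $(Z,-Z)$ and so is a secant. A pair whose product has distinct negative eigenvalues is congruent to a diagonal pair with $U_{ii}V_{ii}<0$. That pair lies in (3.1), with $W$ diagonal and $W_{ii}^2=-V_{ii}/U_{ii}$. Lemma 3.2 now finishes the proof of (b). □

To treat second-order cones in the same notation, take symmetric matrices $S_1,\dots,S_m$, $m\ge2$, with $S_i^2=I$ and $S_iS_j=-S_jS_i$ for $i\neq j$. Such matrices exist for every $m$. The span of $I,S_1,\dots,S_m$ is called a *spin space*. The matrix $u_0I+\sum u_iS_i$ has the eigenvalues $u_0\pm(\sum_{i\geq1}u_i^2)^{1/2}$, so the positive semidefinite members of a spin space form a second-order cone.

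We call $E\subset\mathbb S^n$ *standard* if it consists of all block diagonal matrices whose blocks range over given spaces, each either a spin space or a full space $\mathbb S^m$ with $m\ge1$. The cones $K=E\cap\mathbb S^n_+$ will be called *standard cones*. They represent all products of half-lines, second-order cones and real semidefinite cones. Within $E$ we have $K^*=K$ and $\Pi Z=Z_+$. Rescaling the inner product on individual blocks does not change $N_K$.

**Corollary 3.4.** *Theorem 3.3 holds for every standard cone, with $U,V,W$ restricted to $E$.*

**Proof.** The assertions can be checked block by block, so let $E$ be a spin space. Any two of its elements lie in a subspace $E'=\operatorname{span}\{I,S,S'\}$, where $S,S'$ are anticommuting symmetric involutions in $E$. Take an orthonormal basis of the $+1$ eigenspace of $S$, followed by its image under $S'$. In this basis $E'=\{A\otimes I\mid A\in\mathbb S^2\}$.

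A secant $(Z_+,Z_-)-(Z'_+,Z'_-)$ is determined by two elements of $E$. So is a given pair $(U,V)$, and so is a pair $(U,-WUW)$. Each of the required inclusions therefore follows from Theorem 3.3 in a copy of $\mathbb S^2$. □

## 4. The Linear Case.

For positive definite $W$ in a standard space $E$, put $Q_WU=WUW$. This is a self-adjoint, positive definite operator on $E$.

**Theorem 4.1.** *Let $K\subset E$ be a standard cone and let $M:E\to E$ be linear. Problem (1.2) has exactly one solution for every $q$ if and only if there is no $U\ne0$ in $E$ for which $U\,M(U)$ is diagonalizable with real nonpositive eigenvalues. Furthermore, the following are equivalent:*

*(a) Problem (1.2) has exactly one solution for every $q$, and the solution is Lipschitz in $q$.*

*(b) For every $U\ne0$ in $E$, the matrix $U\,M(U)$ has an eigenvalue in $\mathbb C\setminus(-\infty,0]$.*

*(c) The operators $M+Q_W$, $W\in\operatorname{int}K$, are invertible, and $\kappa=\sup_W\|(M+Q_W)^{-1}\|$ is finite.*

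*(d) For some $\varepsilon>0$ one has $\det(M+Q_W)\ge\varepsilon\det(I+Q_W)$ for all $W\in\operatorname{int}K$.*

*When these hold, $\kappa$ is the best Lipschitz constant.*

**Proof.** Everything except (d) follows from Proposition 2.1 and Corollary 3.4. For (c), note that on the set (3.1) inequality (2.1) reads $|U|\le\kappa|(M+Q_W)U|$.

For (d), let $\mathcal R$ be the closure of the set of operators $(I+Q_W)^{-1}$. It is compact and connected, and it contains $0$. Substituting $Z=(I+Q_W)U$ in (3.1) and taking closures gives

$$\operatorname{cl}\Sigma(K)=\{(RZ,RZ-Z)\mid R\in\mathcal R,\ Z\in E\}.$$

So (b) says that $MR+I-R$ is nonsingular for every $R\in\mathcal R$. Its determinant equals $1$ at $R=0$. Hence (b) holds if and only if this determinant has a positive lower bound on $\mathcal R$. At $R=(I+Q_W)^{-1}$ the determinant is $\det(M+Q_W)/\det(I+Q_W)$. □

For the orthant, $Q_W$ is an arbitrary positive diagonal matrix. Condition (b) is then the sign condition of [**8**], and (d) says that the principal minors are positive. The constant in (c) is that of Chen and Xiang [**3**]. In general, $M+Q_W$ is the operator inverted in an interior-point step with the scaling of Nesterov and Todd [**15**]. Uniform nonsingularity over a larger family of scalings was used as a sufficient condition for unique solvability by Chua and Yi [**4**].

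**Example 4.2.** The test applies to nonmonotone maps, and it is strictly weaker than nonsingularity of Clarke's generalized Jacobian. On $\mathbb S^2$ use the coordinates

$$U=\begin{pmatrix}u_0+u_1&u_2\\ u_2&u_0-u_1\end{pmatrix},\qquad\text{and let}\qquad M=\begin{pmatrix}-5/6&1&0\\ -1&1&0\\ 0&0&1\end{pmatrix}.$$

Suppose that $U\neq0$, $V=M(U)$, and $(U,V)$ is reversing. Then $\frac12\operatorname{tr}UV=-\frac56u_0^2+u_1^2+u_2^2\le0$, so $U$ is definite. We may assume $U\succ0$. Then $U^{1/2}VU^{1/2}$ is similar to $UV$, which forces $V\preceq0$. But $V_{22}=u_0/6>0$. Hence (b) holds.

On the other hand, the limits of Jacobians of $\Pi$ at $0$ include the identity and the orthogonal projectors onto the lines through $(1,0,\pm1)$. Their convex hull contains $R=\operatorname{diag}(3/4,1/2,3/4)$, and $MR+I-R$ is singular.

**Remark 4.3.** The equivalence of (a), (c) and (d), and the formula for $\kappa$, hold for every symmetric cone, with $Q_w$ the quadratic representation [**7**]. One needs only that $\Sigma(K)$ has the same closure as the set of pairs $(u,-Q_wu)$.

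Given $w$, put $G=Q_{w^{1/2}}$ and $z=Gu$. Then $(u,-Q_wu)$ is the difference of the complementary pairs $(G^{-1}z_+,Gz_-)$ and $(G^{-1}z_-,Gz_+)$.

Conversely, the spectral decomposition shows that each complementary pair is a limit, as $\mu\downarrow0$, of pairs $(x_\mu,\mu^2x_\mu^{-1})$ with $x_\mu\in\operatorname{int}K$. For $x_1,x_2\in\operatorname{int}K$, put $H=Q_{x_2^{-1/2}}$, $a=Hx_1$ and $w=Ha^{-1/2}$. The fundamental formula $Q_w=HQ_{a^{-1/2}}H$ gives

$$\mu^2(x_1^{-1}-x_2^{-1})=-Q_{\mu w}(x_1-x_2),$$

as required.

## 5. Strong Regularity for Nonlinear Generalized Equations.

We now allow free variables and consider

$$0\in f(x)+N_{\mathbb R^k\times K}(x),\qquad x\in\mathbb R^k\times E, \tag{5.1}$$

where $K\subset E$ is standard. Vectors are written $u=(u_0,U)$ and $v=(v_0,V)$. Let $\bar x=(\bar x_0,\bar X)$ be a solution, so that $f(\bar x)=(0,\bar Y)$ with $(\bar X,\bar Y)\in\Gamma(K)$.

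Choose an orthonormal basis in which $\bar X-\bar Y=\operatorname{diag}(z_i)$. Let $\alpha,\beta,\gamma$ be the sets of indices with $z_i>0$, $z_i=0$ and $z_i<0$. Let $\Theta$ be the orthogonal projector onto $\ker(\bar X-\bar Y)$, and put

$$U^\beta=\Theta U\Theta,\qquad E^\beta=\Theta E\Theta,\qquad K^\beta=K\cap E^\beta.$$

In a full block, $E^\beta$ is a full space of symmetric matrices of possibly smaller order. In a spin block, $\Theta$ is $0$, $I$ or $(I+S)/2$ for an involution $S$, and $E^\beta$ is respectively $\{0\}$, the whole block, or the multiples of $\Theta$. So $E^\beta\subset E$, and Corollary 3.4 applies to $K^\beta$ in $E^\beta$.

The equations of complementarity, once linearized, define the subspace

$$\mathcal L=\{(u,v)\mid v_0=0,\ U\bar Y+\bar XV=0\}.$$

Let $\mathcal L_0$ be the part of $\mathcal L$ where $U^\beta=V^\beta=0$. Then $\mathcal L=\mathcal L_0\oplus(E^\beta\times E^\beta)$.

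**Proposition 5.1.** *For the cone $\mathbb R^k\times K$ and the point $(\bar x,f(\bar x))$ one has*

$$\begin{aligned}T-T&=\{(u,v)\in\mathcal L\mid (U^\beta,V^\beta)\text{ is diagonally reversing}\},\\ \widetilde T&=\{(u,v)\in\mathcal L\mid (U^\beta,V^\beta)\text{ is reversing}\}.\end{aligned}$$

**Proof.** The free variables contribute only the equation $v_0=0$, and we omit them. The projection onto $K$ is the restriction to $E$ of $Z\mapsto Z_+$. By [**20**] [**16**], this map is directionally differentiable. Its derivative $U$ at $\bar X-\bar Y$ in the direction $H$ is given by $U_{\beta\beta}=(H_{\beta\beta})_+$ and

$$U_{ij}=\frac{(z_i)_++(z_j)_+}{|z_i|+|z_j|}\,H_{ij}\qquad\text{for }(i,j)\notin\beta\times\beta.$$

Put $V=U-H$. The first relation says that $(U^\beta,V^\beta)\in\Gamma(K^\beta)$. The second says that

$$V_{\alpha\alpha}=0,\quad V_{\alpha\beta}=0,\quad U_{\beta\gamma}=0,\quad U_{\gamma\gamma}=0,\quad |z_j|U_{ij}+z_iV_{ij}=0\ \ (i\in\alpha,\ j\in\gamma), \tag{5.2}$$

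and these are the entries of the equation $U\bar Y+\bar XV=0$. By (2.2), $T=\mathcal L_0\oplus\Gamma(K^\beta)$. Corollary 3.4 gives the formula for $T-T$. Since $\widetilde T$ is closed and contains $T-T$, it also gives the inclusion $\supset$ in the formula for $\widetilde T$.

For the other inclusion, let $(X,Y)$ and $(X',Y')$ run through sequences in $\Gamma(K)$ converging to $(\bar X,\bar Y)$, with $(X-X',Y-Y')/t\to(U,V)$. The identity $(X-X')Y+X'(Y-Y')=0$ gives $U\bar Y+\bar XV=0$.

Near $(\bar X,\bar Y)$ the blocks $X_{\alpha\alpha}$ and $Y_{\gamma\gamma}$ are positive definite. Define

$$\widehat X=X-X_{\cdot\alpha}X_{\alpha\alpha}^{-1}X_{\alpha\cdot}\,,\qquad \widehat Y=Y-Y_{\cdot\gamma}Y_{\gamma\gamma}^{-1}Y_{\gamma\cdot}\,.$$

Then $0\preceq\widehat X\preceq X$ and $0\preceq\widehat Y\preceq Y$. The matrix $\widehat X$ vanishes in the rows and columns $\alpha$, and $\widehat Y$ vanishes in the rows and columns $\gamma$. Hence

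$$0\le\langle\widehat X_{\beta\beta},\widehat Y_{\beta\beta}\rangle=\langle\widehat X,\widehat Y\rangle\le\langle X,Y\rangle=0.$$

The smooth map $(X,Y)\mapsto(\widehat X_{\beta\beta},\widehat Y_{\beta\beta})$ thus takes complementary pairs to complementary pairs. Its derivative at $(\bar X,\bar Y)$ is $(U,V)\mapsto(U_{\beta\beta},V_{\beta\beta})$. So $(U_{\beta\beta},V_{\beta\beta})$ is a limit of secants of $\mathbb S^{|\beta|}_+$, and it is reversing by Theorem 3.3. □

Propositions 2.2, 2.3 and 5.1, together with Corollary 3.4, give the main result.

**Theorem 5.2.** *In (5.1), let $K$ be a standard cone and let $f$ be continuously differentiable near the solution $\bar x$. Put $M=\nabla f(\bar x)$ and $F=f+N_{\mathbb R^k\times K}$. Consider the linear system*

$$v=Mu,\qquad v_0=0,\qquad U\bar Y+\bar XV=0. \tag{5.3}$$

*(a) $DF^{-1}(0|\bar x)$ is everywhere at most a singleton if and only if (5.3) has no solution with $u\neq0$ for which $U^\beta V^\beta$ is diagonalizable with real nonpositive eigenvalues. In this case the conclusions of Proposition 2.3 hold for all perturbations of the kind described there.*

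*(b) The solution $\bar x$ is strongly regular if and only if, for every solution of (5.3) with $u\ne0$, the matrix $U^\beta V^\beta$ has an eigenvalue in $\mathbb C\setminus(-\infty,0]$. The modulus is then the least $\kappa$ such that $|u|\le\kappa|Mu-v|$ whenever $(u,v)\in\mathcal L$ and $V^\beta=-WU^\beta W$ for some $W\in\operatorname{ri}K^\beta$.*

The theorem can also be put in the form that Robinson gave for the orthant. Consider the condition

$$\text{(5.3) has no solution with }u\ne0\text{ and }U^\beta=0. \tag{5.4}$$

**Corollary 5.3.** *Suppose (5.4) holds. Then for each $D\in E^\beta$, system (5.3) has exactly one solution with $U^\beta=D$, so that $\widehat M(D)=V^\beta$ defines a linear map on $E^\beta$.*

*The property in Theorem 5.2(a) holds if and only if (5.4) holds and $(D,\widehat M(D))$ is diagonally reversing only for $D=0$. Strong regularity holds if and only if (5.4) holds and $(D,\widehat M(D))$ is reversing only for $D=0$.*

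**Proof.** The map $(u,v)\mapsto u-v$ is a bijection from $T=\mathcal L_0\oplus\Gamma(K^\beta)$ onto $\mathbb R^k\times E$. It carries $\mathcal L_0$ onto the vectors with zero $\beta$-part. So $\mathcal L_1=\mathcal L_0\oplus(\{0\}\times E^\beta)$ has the dimension of $\mathbb R^k\times E$.

By (5.4), the map $(u,v)\mapsto Mu-v$ is injective on $\mathcal L_1$, hence bijective. Solve $Mu'-v=-M(0,D)$ with $(u',v)\in\mathcal L_1$, and take $u=u'+(0,D)$. This is the required solution, and it is unique by (5.4).

A pair with $U^\beta=0$ is diagonally reversing, so (5.4) is necessary for both properties. The rest restates Theorem 5.2. □

## 6. Polyhedral Cones and Lipschitz Continuity.

Uniquely solvable semidefinite problems with non-Lipschitz solutions are known to occur among the Lyapunov transformations [**9**] [**11**]. We show that such problems occur on every nonpolyhedral cone. For a different characterization of polyhedra by a Lipschitz property, see Walkup and Wets [**21**].

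**Theorem 6.1.** *For a closed convex cone $K$ in a finite-dimensional Euclidean space, the following are equivalent:*

*(a) $K$ is polyhedral.*

*(b) For every linear $M$ such that (1.2) has exactly one solution for all $q$, the solution is Lipschitz in $q$.*

*(c) The same holds for every monotone linear $M$.*

**Proof.** Under (a), the solution is a continuous piecewise linear function of $q$, which gives (b). Clearly (b) implies (c).

Call a cone $K$ *tight* if every $(u,v)\in\operatorname{cl}\Sigma(K)$ with $\langle u,v\rangle=0$ belongs to $\Sigma(K)$. The definition is symmetric in $K$ and $K^*$. We prove that (c) implies tightness, and then that tight cones are polyhedral.

*Step 1: (c) implies tightness.* A secant $(u,v)=(x_1,y_1)-(x_2,y_2)$ satisfies

$$\langle u,v\rangle=-\langle x_1,y_2\rangle-\langle x_2,y_1\rangle\le0. \tag{6.1}$$

Suppose that $(d,e)\in\operatorname{cl}\Sigma(K)\setminus\Sigma(K)$ and $\langle d,e\rangle=0$. We have $e\in K^*-K^*$ and $\{0\}\times(K^*-K^*)\subset\Sigma(K)$. So $d\neq0$, and we may assume $|d|=1$. Define

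$$Mu=u-\langle d,u\rangle d+\langle d,u\rangle e-\langle e,u\rangle d.$$

Then $Md=e$ and $\langle u,Mu\rangle=|u|^2-\langle d,u\rangle^2\geq0$. If $(u,Mu)$ is a secant, (6.1) makes it a multiple of $(d,e)$, and hence zero. By Proposition 2.1, problem (1.2) is uniquely solvable for all $q$ and its solution is not Lipschitz. This contradicts (c).

*Step 2: faces of a tight cone.* From now on let $K$ be tight. For $x\in K$ put

$$K_x=\operatorname{cl}(K+\mathbb Rx),\qquad B_x=K^*\cap x^\perp,\qquad A_x=K\cap B_x^\perp.$$

The tangent cone $K_x$ has dual cone $B_x$ and lineality space $B_x^\perp$. Also $A_x=K\cap y^\perp$ for every $y\in\operatorname{ri}B_x$.

If equality holds in (6.1), then $x_i\in A_x$ and $y_i\in B_x$ for $x=x_1+x_2$. Thus every secant with $\langle u,v\rangle=0$ lies in one of the subspaces $\operatorname{span}A_x\times\operatorname{span}B_x$.

The directional derivative of $\Pi$ at $x\in K$ is the projection onto $K_x$ [**23**]. Hence $\Sigma(K_x)\subset\operatorname{cl}\Sigma(K)$. We deduce that

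$$K_x\cap y^\perp\subset\operatorname{span}(K\cap y^\perp)\qquad\text{for all }y\in B_x. \tag{6.2}$$

Indeed, let $\tau\in K_x\cap y^\perp$. Then $(\tau,y)\in\Gamma(K_x)\subset\operatorname{cl}\Sigma(K)$. By tightness, $\tau\in\operatorname{span}A_{x'}$ and $y\in\operatorname{span}B_{x'}$ for some $x'$. The second relation gives $A_{x'}\subset K\cap y^\perp$, and (6.2) follows.

Taking $y\in\operatorname{ri}B_x$ in (6.2), we obtain

$$\operatorname{span}A_x=B_x^\perp. \tag{6.3}$$

Therefore $\operatorname{ri}A_x-\operatorname{ri}B_x$ is a nonempty open set. Any point $z$ of this set determines the face $B_x$, because $\Pi z-z\in\operatorname{ri}B_x$. Different pairs $(A_x,B_x)$ thus give disjoint open sets. It follows that there are only countably many such pairs.

*Step 3: each $K_x$ is tight.* Let $(u,v)\in\operatorname{cl}\Sigma(K_x)$ with $\langle u,v\rangle=0$. The lineality space of $K_x$ contains $x$. So for every real $t$ the pair $(u+tx,v)$ lies in $\operatorname{cl}\Sigma(K_x)$ and has inner product zero. By tightness of $K$, all these pairs are secants of $K$.

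By countability, two of them lie in the same subspace $\operatorname{span}A_{x'}\times\operatorname{span}B_{x'}$. Then both $u$ and $x$ lie in $\operatorname{span}A_{x'}$. In particular $B_{x'}\subset B_x$, so $A_{x'}\times B_{x'}\subset\Gamma(K_x)$. Hence $(u,v)\in\Sigma(K_x)$.

*Step 4: $K$ is polyhedral.* We use induction on the codimension of the lineality space $\ell$ of $K$. There is nothing to prove if $K=\ell$. Let $x\in K\setminus\ell$. The cone $K_x$ is tight and has a larger lineality space, so it is polyhedral. We claim that $K_x=K+\mathbb Rx$.

Take $y\in\operatorname{ri}B_x$. The tangent cone to $K^*$ at $y$ is $A_x^*$. Applying (6.2) to the tight cone $K^*$ gives $A_x^*\cap x^\perp\subset\operatorname{span}B_x$. Thus a linear function that is nonnegative on $A_x$ and zero at $x$ vanishes on $A_x$. This means that $x\in\operatorname{ri}A_x$. By (6.3),

$$K+\mathbb Rx\supset A_x+\mathbb Rx=B_x^\perp.$$

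The polyhedral cone $K_x$ is generated by its lineality space $B_x^\perp$ and its faces of the form $B_x^\perp+\mathbb R_+\tau$ with $\tau\notin B_x^\perp$. Each such face equals $K_x\cap y^\perp$ for some $y\in B_x$. By (6.2), it contains a point of $K$ outside $B_x^\perp$. It therefore lies in the convex cone $K+\mathbb Rx$. This proves the claim.

The cone of feasible directions to $K$ at $x$ is thus finitely generated, so $K$ coincides with a polyhedron near $x$. Now take a compact base of the pointed cone $K\cap\ell^\perp$. Near each of its points it coincides with a polyhedron. By compactness it has finitely many extreme points, and hence $K$ is polyhedral. □

**Remark 6.2.** Let $K$ be nonpolyhedral and let $M$ be the map from Step 1. Put

$$f(z)=M\Pi z+z-\Pi z,\qquad N(z)=\{0\}.$$

Then $N$ is polyhedral and maximal monotone. The function $f$ is Lipschitz and is its own strong B-derivative at $0$. This is the setting of the question raised before [**12**, Theorem 6.2].

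Since $f$ is a positively homogeneous homeomorphism, it is subinvertible, and the contingent derivative of $f^{-1}$ at the origin is the function $f^{-1}$ itself. Yet $f^{-1}$ is not Lipschitz near $0$. So the equivalence asked about in [**12**] holds at the origin for all normal maps of a cone if and only if the cone is polyhedral. Taking $K=\mathbb S^2_+$ shows that it can fail for semialgebraic, semismooth $f$. Over standard cones, Theorem 4.1 identifies the maps $M$ for which it fails.

## 7. Application to Conic Programming.

Consider the program

$$\text{minimize } h(\xi)\quad\text{subject to}\quad g_0(\xi)=0,\quad g(\xi)\in K, \tag{7.1}$$

where $K$ is a standard cone and the data are twice continuously differentiable. Let

$$L(\xi,\lambda,X)=h(\xi)-\langle\lambda,g_0(\xi)\rangle-\langle X,g(\xi)\rangle.$$

The Kuhn–Tucker conditions have the form (5.1), with free variables $(\xi,\lambda)$ and $f=-\nabla L$. Changing the left side of (5.1) amounts to tilting the objective and shifting the constraints. The Jacobian $M=-\nabla^2L$ is self-adjoint, and this removes the difference between the two conditions.

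**Theorem 7.1.** *In Theorem 5.2, suppose that $M$ is self-adjoint. This covers every Kuhn–Tucker point of (7.1), whether or not it is a local minimizer. The following are equivalent:*

*(a) $DF^{-1}(0|\bar x)$ is everywhere at most a singleton.*

*(b) Condition (5.4) holds and $\widehat M$ is positive definite on $E^\beta$.*

*(c) The solution $\bar x$ is strongly regular.*

**Proof.** By Corollary 5.3, each statement implies (5.4), and (c) implies (a). Let $(u,v)$ and $(u',v')$ solve (5.3), with $U^\beta=D$ and $U'^\beta=D'$. By (5.2),

$$\langle u,Mu'\rangle=\langle D,\widehat M(D')\rangle-2\sum_{i\in\alpha,\,j\in\gamma}\frac{|z_j|}{z_i}\,U_{ij}U'_{ij}.$$

Hence $\widehat M$ is self-adjoint.

We finish with the usual eigenvector argument for self-adjoint maps with a P-property, as in [**11**]. If $\widehat M$ is not positive definite, then $\widehat M(D)=-tD$ for some $D\ne0$ and $t\ge0$. The pair $(D,-tD)$ is diagonally reversing, so (a) fails. Thus (a) implies (b).

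If (b) holds, then $\operatorname{tr}(D\,\widehat M(D))>0$ for every $D\neq0$. So $(D,\widehat M(D))$ is not reversing, and (c) follows from Corollary 5.3. □

For these programs, then, a single-valued first-order expansion of the Kuhn–Tucker points under tilts and shifts, at one parameter value, already forces local uniqueness and Lipschitz dependence. By Theorem 6.1, the same conclusion fails for some monotone complementarity problem over every nonpolyhedral cone.
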